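# Quantitative Group Testing through a Narrow Window: A Cube Root Suffices for Sets of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowalski and Pajak showed that a hidden set of $k$ elements of a large domain can be learned from $\widetilde O(k)$ non-adaptive queries when the reported intersection sizes are capped at $\sqrt k$, and that a polynomially smaller cap does not suffice. We ask whether a counter with few levels becomes more useful when the levels are placed higher, so that it reports the intersection size clipped to a window $[\alpha-\beta,\alpha]$.

For hidden sets of known size $k$ in a domain of size $n$, and for $\log n\lesssim\beta\le\alpha\le k/2$, we show that $\widetilde O(k+k^2/\sqrt{\alpha\beta^3})$ queries suffice. Thus $O(k^{1/3}+\log n)$ levels allow an almost linear number of queries. The queries are drawn at random once and, with high probability, work for all hidden sets. Decoding takes polynomial time and tolerates $k/\beta$ missing results.

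Among query systems with this tolerance, the bound is optimal up to polylogarithmic factors, provided that $n\ge k^3$, $\alpha$ is at most a small constant fraction of $k$, and $\beta\ge\min\{k^{1/3},\alpha^{3/7}\}$. Without tolerance, our lower bounds do not match in general. They are still superlinear for a single threshold $\alpha$ with $\log k\lesssim\alpha\le k^{1-\varepsilon}$.

## 1 Introduction

Group Testing [9] asks for a sequence of queries $Q\subseteq N$, where $|N|=n$, whose results determine a hidden set $K\subseteq N$. Kowalski and Pajak [14] studied the capped result $\min\{|Q\cap K|,\alpha\}$. For $|K|\le k$ and $n\ge k^2$, they proved that the non-adaptive query complexity is $\widetilde\Theta(k+(k/\alpha)^2)$, where a tilde hides factors polylogarithmic in $n$. A counter with about $\sqrt k$ levels is therefore almost as good as an unlimited one.

The cap plays two roles in this bound. It is the largest count that the counter can see, and it is also the number of levels. We separate these roles by giving the counter a floor:
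$$
\mathcal F_{\alpha,\beta}(Q\cap K)=\max\{\alpha-\beta,\ \min\{|Q\cap K|,\alpha\}\}.
$$
We call $\alpha$ the *height* and $\beta$ the *width* of the window. The case $\beta=\alpha$ is the capped feedback, and $\beta=1$ is a single threshold. Sets smaller than the floor are invisible, so some promise on $|K|$ is necessary. We assume $|K|=k$.

Does raising the window reduce the number of levels needed for $\widetilde O(k)$ queries? Independent random queries suggest that it does not. Their counts near height $\alpha$ fluctuate by $\sqrt\alpha$, so a narrower window misses most of them. For $\beta\le\sqrt\alpha$, the usual union bound gives about $k^2/(\beta\sqrt\alpha)$ queries, and this is almost linear only when $\beta$ is about $\sqrt k$. We show that correlated queries do better.

### 1.1 Our results

A query sequence is *$f$-tolerant* if it determines every hidden set even when any $f$ results are missing. Define
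$$
\Phi=k+\frac{fk}{\alpha}+\frac{k^{3/2}}{\beta\sqrt\alpha}\sqrt{f+\frac k\beta}.
$$
For $f\le k/\beta$ we have $\Phi=\Theta(k+k^2/\sqrt{\alpha\beta^3})$.

| Feedback | Upper bound | Lower bound |
|---|---|---|
| Cap, $\beta=\alpha$ | $k+k^2/\alpha^2$ [14] | $k+k^2/\alpha^2$ [14] |
| Threshold, $\beta=1$ | $k^2/\sqrt\alpha$ [8] | $k+k^2/\alpha^2$ (counting and [8]); $k^{3/2}/\sqrt\alpha+k^2/\alpha^{4/3}$ (**Cor. 3**) |
| Window, $f=0$ | $k+k^2/\sqrt{\alpha\beta^3}$ (**Thm. 1**) | **Thm. 2**, not matching in general |
| Window, $f=\lfloor k/\beta\rfloor$ | $k+k^2/\sqrt{\alpha\beta^3}$ (**Thm. 1**) | matching if $\beta\ge\min\{k^{1/3},\alpha^{3/7}\}$ (**Cor. 1**) |

*Table 1. Query complexity for large domains, without polylogarithmic factors. The statements give the exact parameter ranges.*

**Main result: fewer queries with polynomial-time decoding.**

**Theorem 1.** *There is a constant $C$ such that the following holds whenever $C\ln n\le\beta\le\alpha\le k/2$ and $0\le f\le k$. A polynomial-time randomized algorithm outputs $O(\Phi\log^{5/2}n)$ queries. With probability at least $1-1/n$, a deterministic polynomial-time decoder recovers every set of size $k$ from their $\mathcal F_{\alpha,\beta}$ results, even if any $f$ results are missing.*

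In particular, if $k\ge 3C\ln n$, then a window of width $O(k^{1/3}+\log n)$ at height $\lfloor k/2\rfloor$ allows $\widetilde O(k)$ queries.

The queries form short nested chains, which we call *ladders*. The count along a ladder grows in steps smaller than $\beta$, so it cannot skip the window. A ladder of about $\sqrt{\alpha/\beta}$ queries fails with probability $\exp(-\Omega(\beta))$. Consequently, no hidden set defeats more than $\widetilde O(k/\beta)$ ladders. An element takes part in a fraction $\alpha/k$ of the ladders, which leads to the product
$$
\frac k\beta\cdot\frac k\alpha\cdot\sqrt{\frac\alpha\beta}=\frac{k^2}{\sqrt{\alpha\beta^3}}.
$$
Sets that differ in many elements need more ladders, but shorter and coarser ones suffice for them.

**Lower bound.** Put $f^*=\max\{\beta^2,\ k\beta^6/\alpha^3\}$.

**Theorem 2.** *There is a constant $C$ such that the following holds whenever $n\ge k^3$, $C\ln k\le\alpha\le k/C$, $1\le\beta\le\alpha$ and $0\le f\le k$. The length $m$ of every $f$-tolerant sequence satisfies*
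$$
\text{(a)}\quad m=\widetilde\Omega\Big(k+\frac{fk}\alpha+\frac{k^{3/2}}{\beta\sqrt\alpha}\sqrt{\min\{f+1,f^*\}}\Big),
$$
$$
\text{(b)}\quad m=\widetilde\Omega\Big(\frac{k^2}{\alpha\max\{\beta,\alpha^{1/3}\}}\Big).
$$
*Here the hidden factors are powers of $\log k$.*

Part (a) matches Theorem 1 for $k/\beta\le f\le f^*$, including its square-root dependence on $f$. To prove it, we regard each query as a plank, consisting of the fractional hidden sets whose count lies in the window. A random walk that speeds up near the planks finds a fractional set that is far from most of them. We then round this point to an actual set.

**Document structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the construction and the decoder, and Section 5 derives consequences. Section 6 builds the selectors used in Section 4. Section 7 proves the lower bound, and Section 8 lists open problems.

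## 2 Previous and related work

Unrestricted counts allow $O(k\log(n/k)/\log k)$ non-adaptive queries [11]. Caps are studied in [14], where the constructions are explicit, and in the framework of Klonowski, Kowalski and Pajak [13]. General quantizers are the subject of semi-quantitative group testing [10], where an element may enter a query with a non-binary weight. Our queries are plain sets.

The closest earlier work on windows is by De Marco, Jurdziński and Kowalski [7]. They attain the exact order of the unrestricted bound with a feedback interval of width $O(\sqrt{k\log k})$. We give up polylogarithmic factors and reduce the width polynomially.

For a single threshold $\alpha$ [6], De Marco et al. [8] proved the bounds $O((k^2/\sqrt\alpha)\log(n/k))$ and $\Omega(\min\{(k/\alpha)^2,n/\alpha\})$. Chung, Matsumoto and Mazumdar [5] review this problem for sets of size exactly $k$, and prove a linear lower bound for the related splitting systems. Tran, McMorrow and Scarlett [19] let each test choose its own threshold and allow a small error probability. In our model, all queries share one window and every hidden set must be recovered.

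Several of our ingredients are classical.

- Hitting a prescribed intersection size by changing a set gradually is the idea behind Coppersmith's splitting systems [18].
- Our net argument is an instance of Maurey's empirical method [17].
- The lower bound uses jamming, as in [14], together with Bang's lemma [3] and discrepancy rounding [2, 15].
- Lemma 2 resembles the strong polarization problem (see [1]), but it allows offsets and controls each coordinate, at the price of logarithmic factors. Its proof draws on random walks in discrepancy theory [4, 16], on Tanaka's convex-function bound for occupation times, and on Khas'minskii's restart argument [12].

## 3 The model and the problem

The universe is $N=\{1,\dots,n\}$. An adversary who knows the queries $Q_1,\dots,Q_m$ chooses $K\subseteq N$ with $|K|=k$ and erases at most $f$ of the results $\mathcal F_{\alpha,\beta}(Q_i\cap K)$. The integers $n,k,\alpha,\beta,f$ are known to both the construction and the decoder.

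A sequence is $f$-tolerant exactly when the feedback vectors of any two distinct hidden sets differ in more than $f$ positions. At a fixed height, the result in a narrower window can be computed from the result in a wider one. Widening the window therefore preserves tolerance.

We write $p=\alpha/k$, and $x(Q)=\sum_{v\in Q}x_v$ for a vector $x$. All constants are absolute. We use standard Chernoff bounds, including $\mathbb P[X\ge s]\le2^{-s}$ for a binomial or hypergeometric variable $X$ and $s\ge6\,\mathbb EX$.

## 4 Construction and polynomial-time decoding

### 4.1 Combinatorial tools

**Ladders.** A *ladder* is an increasing sequence of queries, called its *rungs*. It is *$s$-smooth* for $K$ if some two consecutive rungs $Q\subseteq Q'$ satisfy
$$
|Q\cap K|<\alpha\le|Q'\cap K|\le|Q\cap K|+s. \tag{1}
$$
It *$\sigma$-separates* a vector $h\in\mathbb R^N$ if $h(Q)>\sigma$ on all its rungs, or $h(Q)<-\sigma$ on all its rungs.

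**Ladder Selectors.** For a real $D\ge1$, let $\mathcal H_D$ consist of the vectors $h\in[-1,1]^N$ such that $h(N)=0$, $\|h\|_1\le2D$, and $|h_v|\ge1/2$ for at least $D/2$ elements $v$.

A *$(D,f)$-Ladder Selector* is a family of ladders, together with a number $\sigma>0$, that has the following property. For every $k$-set $K$ and every $h\in\mathcal H_D$, more than $f$ of the ladders both $\sigma$-separate $h$ and are $\max\{\sigma,\beta-1\}$-smooth for $K$.

The next theorem is proved in Section 6.

**Theorem 3.** *There is a constant $C_0$ such that the following holds for $C_0\ln n\le\beta\le\alpha/C_0$, $\alpha\le k/2$, $1\le D\le k$ and $0\le f\le k$. One can sample in polynomial time a family of ladders, with $O(\Phi\log^{3/2}n)$ rungs in total, that is a $(D,f)$-Ladder Selector with probability at least $1-n^{-2}$.*

### 4.2 Construction of queries, decoding and analysis

Let $\mathcal D=\{k/2^j:0\le j\le\lfloor\log_2k\rfloor\}$.

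**Algorithm constructing queries.** For each $D\in\mathcal D$, sample a $(D,f)$-Ladder Selector. Output all their rungs.

**Decoding algorithm.** Start with $A=\emptyset$. For each $D\in\mathcal D$, in decreasing order, perform two steps.

1. Find $x\in[0,1]^N$ with $x(N)=k$ and $\|x-\mathbf 1_A\|_1\le D$ such that, for every query $Q$ with an available result $r$:
   - if $r<\alpha$, then $x(Q)\le r$;
   - if $r>\alpha-\beta$, then $x(Q)\ge r$.
2. Replace $A$ by $\{v:x_v\ge1/2\}$.

Return $A$. Step 1 is a linear program, so decoding takes polynomial time.

**Lemma 1.** *If all the sampled families are Ladder Selectors and at most $f$ results are missing, then the decoder returns $K$.*

*Proof.* We show that an iteration starting with $|A\triangle K|\le D$ ends with $|A\triangle K|\le D/2$. This suffices, because initially $|A\triangle K|=k$ and the last value of $D$ is less than $2$.

The program is feasible, since $\mathbf 1_K$ satisfies it. Put $h=x-\mathbf 1_K$. Then $h(N)=0$ and $\|h\|_1\le2D$. Every element misclassified in Step 2 has $|h_v|\ge1/2$. So if the iteration fails, then $h\in\mathcal H_D$.

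In that case, some ladder with no missing result $\sigma$-separates $h$ and has rungs $Q,Q'$ satisfying (1) with $s=\max\{\sigma,\beta-1\}$.

*Case 1: $s=\beta-1$.* Then $\alpha-\beta<|Q\cap K|<\alpha$. The program forces $h(Q)=0$, which contradicts separation.

*Case 2: $s=\sigma$.* The program forces $x(Q)<\alpha\le x(Q')$. If $h$ exceeds $\sigma$ on all rungs, then $x(Q)>|Q\cap K|+\sigma\ge\alpha$. If $h$ is below $-\sigma$ on all rungs, then $x(Q')<|Q'\cap K|-\sigma<\alpha$. Both are impossible. ∎

*Proof of Theorem 1.* If $\beta>\alpha/C_0$, narrow the window to width $\lfloor\alpha/C_0\rfloor$. This changes $\Phi$ by a constant factor, and the new width is at least $C_0\ln n$ if $C$ is large. Now apply Theorem 3 to the $O(\log k)$ values of $D$, and then apply Lemma 1. ∎

## 5 Applications

**Optimal tolerant systems.** The inequality $f^*\ge k/\beta$ holds exactly when $\beta^3\ge k$ or $\beta^7\ge\alpha^3$. Theorems 1 and 2(a) therefore give the following.

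**Corollary 1.** *Let $n\ge k^3$ and $C\ln n\le\beta\le\alpha\le k/C$ for a sufficiently large constant $C$. Assume $\beta\ge\min\{k^{1/3},\alpha^{3/7}\}$. For $\lfloor k/\beta\rfloor\le f\le\min\{k,f^*\}$, the shortest $f$-tolerant sequence has length $\widetilde\Theta(\Phi)$. For $f=\lfloor k/\beta\rfloor$, this length is $\widetilde\Theta(k+k^2/\sqrt{\alpha\beta^3})$.*

**The critical window.** For tolerant systems, the square-root threshold of [14] is one end of a line of thresholds.

**Corollary 2.** *Fix $0<b\le a<1$. Let $\alpha=\lfloor k^a\rfloor$, $\beta=\lfloor k^b\rfloor$ and $k^3\le n\le k^{O(1)}$. There are $\lfloor k/\beta\rfloor$-tolerant sequences of length $k^{1+o(1)}$ if and only if $a+3b\ge2$.*

*Proof.* Sufficiency follows from Theorem 1. Since $f^*\ge\beta^2$, Theorem 2(a) gives
$$
m=\widetilde\Omega\big(\min\{k^{2-(a+3b)/2},\ k^{(3-a)/2}\}\big).
$$
Both exponents exceed $1$ when $a+3b<2$. ∎

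**A single threshold.** Take $\beta=1$ and $f=0$ in Theorem 2.

**Corollary 3.** *Let $n\ge k^3$ and $C\ln k\le\alpha\le k/C$. Non-adaptive identification of all sets of size exactly $k$, with threshold $\alpha$ and no missing results, requires $\widetilde\Omega(k^{3/2}/\sqrt\alpha+k^2/\alpha^{4/3})$ queries.*

For $n=k^{O(1)}$ and $k^\varepsilon\le\alpha\le k^{1-\varepsilon}$, this is polynomially larger than both the counting bound and the bound of [8].

## 6 Construction of Ladder Selectors

This section proves Theorem 3. We choose constants in the following order: $c_0$ and $c_1$, then small $\varepsilon$ and $\eta$, then large $C_1$, and finally $C_0$. Put
$$
\lambda=\ln n,\qquad g=f+k/\beta,\qquad G=D+g\le3k,
$$
$$
\pi=\min\{1,pD\},\qquad \sigma_0=\max\{1,\sqrt{pD}\},\qquad \sigma=c_0\sigma_0,\qquad s=\max\{\sigma,\beta-1\},
$$
$$
\gamma=\min\{\beta,\ 60\lambda k/G\},\qquad w=2\sqrt{\alpha\gamma},\qquad M=\lceil C_1\lambda G/\pi\rceil.
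$$
Note that $\pi\sigma_0^2=pD$ and $\pi\ge p$. For large $C_0$ we also have $\gamma\ge\max\{20\lambda,k/G\}$, $w\le\varepsilon\alpha$ and $M\le n^3$.

**Construction.** To sample one ladder, give each element an independent uniform label in $[0,1]$. Let $Q(\theta)$ be the set of elements with label at most $\theta$. Put $\theta_\pm=(\alpha\pm w)/k$, and divide $[\theta_-,\theta_+]$ into $\lceil12w/s\rceil$ equal parts. The rungs are the sets $Q(\theta)$ at the endpoints of these parts. The family consists of $M$ independent ladders.

*Proof of Theorem 3.* We treat smoothness and separation in turn.

**Claim 1.** *With probability at least $1-n^{-k}$, for every $k$-set $K$, fewer than $\lceil8\lambda G\rceil$ ladders fail to be $s$-smooth.*

Fix $K$. The counts of the lowest and highest rungs have means $\alpha-w$ and $\alpha+w$. Each lies on the wrong side of $\alpha$ with probability at most $e^{-w^2/(4\alpha)}=e^{-\gamma}$. There are at most $n$ increments between consecutive rungs, each with mean at most $s/6$. Hence a ladder fails with probability
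$$
q\le2e^{-\gamma}+n2^{-s}\le3ne^{-\gamma/2}.
$$
It follows that $Mq\le e^{-\gamma/4}$. The probability of at least $\lceil8\lambda G\rceil$ failures is thus at most $(Mq)^{8\lambda G}\le n^{-2k}$. A union bound over $K$ proves the claim.

Call $h\in[-1,1]^N$ *admissible* if $\|h\|_1\le8D$, $\|h\|_2^2\ge D/8$ and $|h(N)|\le\sqrt D$.

**Claim 2.** *A random ladder $2\sigma$-separates a fixed admissible vector with probability at least $c_1\pi$.*

Let $Y=h(Q(\theta_-))$. Since $p/2\le\theta_-\le p\le1/2$, we have
$$
\mathbb EY^2\ge\operatorname{Var}Y\ge pD/32=\pi\sigma_0^2/32.
$$
Also $|\mathbb EY|\le p\sqrt D$, and the fourth central moment is at most $8pD+3(8pD)^2$. Thus $\mathbb EY^4=O(\pi\sigma_0^4)$ and
$$
\mathbb E|Y|\le\min\{8pD,(\mathbb EY^4)^{1/4}\}=O(\pi\sigma_0).
$$
The event $|Y|\le3\sigma$ contributes at most $3\sigma\,\mathbb E|Y|$ to $\mathbb EY^2$. For small $c_0$, this is at most $\pi\sigma_0^2/64$. Applying Cauchy–Schwarz to the remaining contribution gives $\mathbb P[|Y|>3\sigma]\ge2c_1\pi$ for a constant $c_1>0$.

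Next we bound the change along the ladder. Let $Z(t)=h(Q(\theta_-+t))-Y$ for $0\le t\le t_0$, where $t_0=2w/k\le2\varepsilon p$. After a cyclic shift of the labels, $Z(t)$ is the sum of $h_v$ over the labels in $(0,t]$. Therefore
$$
\frac{Z(t)-t\,h(N)}{1-t}
$$
is a mean-zero martingale with variance $\|h\|_2^2\,t/(1-t)$. Doob's inequality gives $\mathbb E\sup_tZ(t)^2=O(\varepsilon pD)$. Hence $\sup_t|Z(t)|>\sigma$ has probability $O(\varepsilon\pi/c_0^2)$, which is at most $c_1\pi$ for small $\varepsilon$. Subtracting proves the claim.

**Claim 3.** *With probability at least $1-2n^{-3}$, every $h\in\mathcal H_D$ is $\sigma$-separated by at least $c_1\pi M/4$ ladders.*

Let $1/\eta$ be an even integer. There are at most $(2n+1)^{8D/\eta}$ admissible vectors with entries in $\eta\mathbb Z$. We have $\pi M\ge C_1\lambda D$ and $pM\ge C_1\lambda$. For large $C_1$, Claim 2 and Chernoff bounds show that each of the following holds with probability at least $1-n^{-3}$.

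1. Every admissible vector with entries in $\eta\mathbb Z$ is $2\sigma$-separated by at least $c_1\pi M/2$ ladders.
2. Every element belongs to the highest rung of at most $12pM$ ladders.

Fix a family with both properties, and let $h\in\mathcal H_D$. Round the coordinates of $h$ to adjacent multiples of $\eta$, independently and without bias. Call the result $h'=h+\xi$. Then $\mathbb E\xi_v^2\le\eta|h_v|$.

Entries of magnitude at least $1/2$ keep that property. Moreover, $\mathbb E\|h'\|_1\le2D$ and $\mathbb E\,h'(N)^2\le2\eta D$. So $h'$ is admissible with probability at least $3/4-2\eta$.

Call a ladder *spoiled* if $|\xi(Q)|\ge\sigma$ on one of its rungs. The rungs are nested, so Kolmogorov's maximal inequality applies. Together with property 2, it bounds the expected number of spoiled ladders by
$$
\frac{12pM\cdot\eta\|h\|_1}{\sigma^2}\le\frac{24\eta\pi M}{c_0^2}.
$$
For small $\eta$, some outcome therefore has $h'$ admissible and at most $c_1\pi M/4$ spoiled ladders. An unspoiled ladder that $2\sigma$-separates $h'$ also $\sigma$-separates $h$. This proves the claim.

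For large $C_1$ we have $c_1\pi M/4>\lceil8\lambda G\rceil+f$. Claims 1 and 3 thus give the selector property.

It remains to count the rungs. Their number is at most
$$
M\Big(2+\frac{12w}s\Big)=O(\lambda^{3/2})\cdot\Big(\frac D\pi+\frac g\pi+\frac{\sqrt{g\alpha k}}{\pi s}+\frac{\sqrt{D\alpha k}}{\pi s}\Big).
$$
Each of the four terms is $O(\Phi)$:

- The first is $\max\{D,1/p\}\le k$.
- The second is at most $fk/\alpha+k^2/(\alpha\beta)\le\Phi$.
- The third is at most $2\sqrt{g\alpha k}/(p\beta)\le2\Phi$.
- The fourth is at most $k/c_0$ if $pD\ge1$, and at most $2\sqrt{\alpha k}/(p\beta)\le2\Phi$ otherwise. ∎

## 7 Lower bound

### 7.1 Avoiding planks

We use two published facts.

**Fact 1** (Banaszczyk [2], combined with [15]). *Let $A$ be a real $d\times r$ matrix whose columns have Euclidean norm at most $\delta$. For every $z\in[0,1]^r$ there is $z'\in\{0,1\}^r$ with $\|A(z-z')\|_\infty=O(\delta\sqrt{\ln(2d)})$.*

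**Fact 2** (Bang [3]). *For vectors $a_i$, reals $b_i$ and positive numbers $\gamma_i$, some choice of signs in $x=\sum_j\pm\gamma_ja_j$ gives $|\langle a_i,x\rangle-b_i|\ge\gamma_i\|a_i\|_2^2$ for all $i$.*

When there are too many planks to avoid them all, we use the following lemma.

**Lemma 2.** *Let $a_1,\dots,a_d\in\mathbb R^r$ be nonzero, and let $b_i\in\mathbb R$, $\omega_i>0$ and $1\le\beta\le B$. Put $L=\ln(8+d+r+B)$. Define $\varphi(y)=1/(y^2+\beta^2)$ for $|y|\le B$, and $\varphi(y)=0$ otherwise. Some $x$ in the span of the $a_i$ satisfies*
$$
\sum_i\varphi(\langle a_i,x\rangle-b_i)=O(L)\sum_i\omega_i
$$
*and, for every coordinate $v$,*
$$
x_v^2=O(L^3)\sum_i\frac{a_i(v)^2}{\omega_i\|a_i\|_2^4}.
$$

*Proof.* For a large constant $C_2$, put
$$
\kappa_i=\frac1{\omega_i^2\|a_i\|_2^4},\qquad W_i=C_2L^2\omega_i,\qquad \Gamma=\sum_i\kappa_iW_i\,a_ia_i^{\mathsf T}.
$$
We define a walk $x^0=0,x^1,\dots,x^J$. Write $y_{ij}=\langle a_i,x^j\rangle-b_i$. Set $\varphi_{ij}=\varphi(y_{ij})$ if $\frac1J\sum_{l\le j}\varphi(y_{il})\le W_i$, and $\varphi_{ij}=0$ otherwise. With independent standard Gaussians $\zeta_{ij}$, let
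$$
x^{j+1}=x^j+\sum_i\sqrt{\frac{\kappa_i(W_i+\varphi_{ij})}J}\;\zeta_{ij}\,a_i.
$$
Choose $J$ so large that $1/J\le\min_i\omega_i$ and every increment of every $y_{ij}$ has conditional standard deviation at most $\beta$. This is possible because $\varphi\le1$.

By the cutoff in the definition of $\varphi_{ij}$, the conditional covariances of the steps always sum to at most $2\Gamma$ in the semidefinite order. The Gaussian maximal inequality for martingales and a union bound give, with probability at least $7/8$,
$$
(x^j_v)^2\le8L\,\Gamma_{vv}\qquad\text{for all }j,v. \tag{2}
$$
This is the required coordinate bound.

Now fix $i$, and put $V=a_i^{\mathsf T}\Gamma a_i>0$. The conditional variances $s_j^2$ of the increments of $y_{ij}$ sum to at most $2V$. Each of them satisfies
$$
s_j^2\ge\frac1J\Big(V+\frac{\varphi_{ij}}{\omega_i^2}\Big)\ge\frac{2\sqrt{V\varphi_{ij}}}{J\omega_i}. \tag{3}
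$$

Let $\psi$ be the convex, continuously differentiable function with $\psi(0)=\psi'(0)=0$ whose second derivative is $(y^2+\beta^2)^{-1/2}$ on $[-2B,2B]$ and zero elsewhere. It is $2L$-Lipschitz. For $|y|\le B$ and $|t|\le\beta$, we have $\psi''(y+t)\ge\frac12\sqrt{\varphi(y)}$.

Increments of size at most $\beta$ carry a constant fraction of the variance $s_j^2$, and the Taylor remainder of $\psi$ is nonnegative for all increments. Together with (3), this gives a constant $c>0$ such that
$$
\mathbb E\big[\psi(y_{i,j+1})-\psi(y_{ij})\mid\text{past}\big]\ge c\sqrt{\varphi_{ij}}\,s_j^2\ge\frac{2c\sqrt V}{\omega_i}\cdot\frac{\varphi_{ij}}J.
$$
From any stopping time $\tau$, the expected remaining increase of $\psi$ is at most $2L\sqrt{2V}$. The factor $\sqrt V$ cancels. So, for a constant $C_3$ independent of $C_2$,
$$
\mathbb E\Big[\frac1J\sum_{\tau\le j<J}\varphi_{ij}\ \Big|\ \text{past at time }\tau\Big]\le C_3L\omega_i. \tag{4}
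$$

Split the sum $\frac1J\sum_j\varphi_{ij}$ into consecutive blocks, closing a block as soon as it exceeds $2C_3L\omega_i$. By (4), each block is closed with conditional probability at most $1/2$. Each block has sum at most $(2C_3L+1)\omega_i$. With probability at least $7/8$, no index $i$ closes $\lceil3L\rceil$ blocks. For large $C_2$ the cutoff is then never reached, so $\varphi_{ij}=\varphi(y_{ij})$ for all $i$ and all $j<J$.

Finally, (4) and Markov's inequality give
$$
\frac1J\sum_{j<J}\sum_i\varphi_{ij}\le4C_3L\sum_i\omega_i
$$
with probability at least $3/4$. Some run of the walk has all three properties. In that run, take $x=x^j$ for an index $j<J$ that minimizes $\sum_i\varphi_{ij}$. ∎

### 7.2 Proof of Theorem 2

Consider an $f$-tolerant sequence of length $m$. Put $\mu=m/k$ and $L=\ln k$. The hypotheses make $k$ large. Counting feedback vectors gives $m\ge k$.

We may assume $m\le k^2$, since otherwise both bounds hold. By widening the window, we may also assume $\beta\ge L$. This loses only a factor $O(L)$ in the bounds.

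As long as some query has between $1$ and $4\alpha$ elements, delete those elements from the universe. At most $4\alpha k^2\le n/2$ elements are deleted, and the sequence stays $f$-tolerant on the rest. Ignore the empty queries. Let $q(Q)$ be the density of $Q$ in the remaining universe, and call $Q$ *dense* if $q(Q)>64p$.

**Step 1: fixing part of the hidden set.** Choose two distinct elements $u,u'$ uniformly at random. They will never be added to the sets built below. A query is *relevant* if it is not dense and contains $u$ or $u'$. We say that *jamming is on* if there are at most $k/(8\beta)$ relevant queries.

We grow a set from $\emptyset$ in $\lfloor k/4\rfloor$ rounds. The *deficit* of a query is $\alpha$ minus the size of its intersection with the current set. Each round has two parts.

1. Add a uniformly random unused element.
2. If jamming is on, then as long as some relevant query has deficit in $[1,2\beta]$, add an unused element of that query.

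A query $Q$ with positive deficit has at least $|Q|/2$ available elements, so the process is well defined. Jamming adds at most $2\beta$ elements per relevant query, hence at most $k/4$ in total.

Let $K_0$ be the set obtained after a uniformly random round with index greater than $k/8$. Then $k/8\le|K_0|\le k/2$. Write $r(Q)=\alpha-|Q\cap K_0|$. Let $U$ be a uniformly random set of $2k$ elements outside $K_0\cup\{u,u'\}$.

While its deficit is positive, $Q$ is hit in each round with probability at least $q(Q)/2$. Given $u,u'$, the expected number of rounds that end with a given deficit $j\ge1$ is therefore at most $2/q(Q)$. There are at least $k/9$ choices for the round, so
$$
\mathbb P[Q\text{ is relevant and }r(Q)=j]\le2q(Q)\cdot\frac{18}{k\,q(Q)}=\frac{36}k.
$$
By Markov's inequality, the following three bounds hold together with probability at least $0.7$:
$$
\#\{\text{relevant }Q\}\le1280\alpha\mu, \tag{5}
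$$
$$
X:=\#\{\text{relevant }Q:1\le r(Q)\le2\beta\}\le720\beta\mu, \tag{6}
$$
$$
\sum_{\text{relevant }Q:\ r(Q)\ge1}r(Q)^{-1/2}\le S:=720\mu\sqrt\alpha. \tag{7}
$$

Since $\alpha\ge C\ln k$, Chernoff bounds give two more properties with probability at least $0.9$. Every dense query has $r(Q)\le0$, and every relevant query has $|Q\cap U|\le800\alpha$. Fix an outcome with all five properties.

If jamming is on, then $X=0$. Otherwise (5) gives $\alpha\beta\mu/k=\Omega(1)$. In both cases, (6) yields
$$
X=O(\beta^2\mu^2\alpha/k). \tag{8}
$$

Consider any set $K$ of size $k-1$ with $K_0\subseteq K\subseteq K_0\cup U$. Call a relevant query *critical* if $\alpha-\beta\le|Q\cap K|<\alpha$. Only critical queries can distinguish $K\cup\{u\}$ from $K\cup\{u'\}$. So every such $K$ has at least $f+1$ critical queries. By (5), this already gives $m=\Omega(fk/\alpha)$.

**Step 2: removing overloaded elements.** Write $t(Q)=|Q\cap U|$. Call a relevant query *live* if $r(Q)>2\beta$ and $t(Q)\ge r(Q)/2$. A query with $r(Q)>2\beta$ that is not live stays below the floor. Thus at most $X$ critical queries are not live.

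As long as some $v\in U$ satisfies
$$
\sum_{\text{live }Q\ni v}t(Q)^{-3/2}>10S/k,
$$
remove $v$ from $U$, and update the values $t(Q)$ and the set of live queries. Over all removals, a query contributes at most $\sum_{t\ge r(Q)/2}t^{-3/2}\le5r(Q)^{-1/2}$ to these sums. By (7), at most $k/2$ elements are removed.

Let $Q_1,\dots,Q_d$ be the queries that are live at the end, and let $t_i=t(Q_i)$. Then
$$
\sum_it_i^{-1/2}\le2S,\qquad \sum_{i:\,v\in Q_i}t_i^{-3/2}\le\frac{10S}k\quad\text{for all }v\in U. \tag{9}
$$
Since $t_i\le800\alpha$, each element of $U$ lies in $O(\mu\alpha^2/k)$ live queries.

**Step 3: rounding a fractional set.** Put $\rho=(k-1-|K_0|)/|U|$, so that $1/5\le\rho\le4/5$. Define
$$
a_i=\mathbf 1_{Q_i\cap U}-\frac{t_i}{|U|}\mathbf 1_U.
$$
Since $\alpha\le k/C$, we have $\|a_i\|_2^2\ge t_i/2$.

Let $x$ lie in the span of the $a_i$ and satisfy $\|x\|_\infty\le1/5$. Then $z=\rho\mathbf 1_U+x$ lies in $[0,1]^U$ and has total mass $k-1-|K_0|$. The fractional count of $Q_i$, minus $\alpha$, equals
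$$
y_i=\langle a_i,x\rangle+\rho t_i-r(Q_i),
$$
and $|y_i|\le800\alpha\le k$. Put $\varphi_i=1/(y_i^2+\beta^2)$ and $\Lambda=\max_{v\in U}\sum_{i:\,v\in Q_i}\varphi_i$. By Step 2,
$$
\Lambda\le\min\Big\{\sum_i\varphi_i,\ \ O\Big(\frac{\mu\alpha^2}{k\beta^2}\Big)\Big\}. \tag{10}
$$

**Claim A.** *There is a constant $c_2>0$ such that $\Lambda\le c_2/L$ implies*
$$
f+1\le X+\#\{i:|y_i|<2\beta\}.
$$

Apply Fact 1 to the matrix with rows $\sqrt{\varphi_i}\,\mathbf 1_{Q_i\cap U}$ and one further row $\mathbf 1_U/\beta$. Its squared column norms are at most $c_2/L+1/L^2$. For small $c_2$, the rounding error in every row is therefore at most $1/8$.

Add or remove at most $\beta/8$ elements of $U$ to restore the size, and take the union with $K_0$. This gives a set $K$ as in Step 1, with
$$
\big||Q_i\cap K|-\alpha-y_i\big|\le\frac{|y_i|+\beta}8+\frac\beta8.
$$
If $Q_i$ is critical, it follows that $|y_i|\le10\beta/7<2\beta$. This proves the claim.

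**Step 4: proof of (a).** Apply Lemma 2 with $B=k$, $b_i=r(Q_i)-\rho t_i$ and $\omega_i=\omega/\sqrt{t_i}$. The logarithm in that lemma is $O(L)$. We have $a_i(v)^2\le\mathbf 1[v\in Q_i]+(t_i/k)^2$ and $t_i\le k$, so (9) gives
$$
\sum_i\frac{a_i(v)^2}{\omega_i\|a_i\|_2^4}\le\frac4\omega\Big(\frac{10S}k+\frac1{k^2}\sum_i\sqrt{t_i}\Big)\le\frac{48S}{\omega k}.
$$
Take $\omega$ to be a large constant times $L^3S/k$. The resulting vector satisfies $\|x\|_\infty\le1/5$ and
$$
\sum_i\varphi_i=O(L\omega S)=O(L^4\mu^2\alpha/k). \tag{11}
$$

*Case 1: $\Lambda\le c_2/L$.* Every index with $|y_i|<2\beta$ has $\varphi_i>1/(5\beta^2)$. Claim A, (8) and (11) give $f+1=O(L^4\beta^2\mu^2\alpha/k)$. That is,
$$
m=\widetilde\Omega\Big(\frac{k^{3/2}\sqrt{f+1}}{\beta\sqrt\alpha}\Big).
$$

*Case 2: $\Lambda>c_2/L$.* Both entries of the minimum in (10) exceed $c_2/L$. Using (11) for the first entry, we obtain
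$$
m=\widetilde\Omega\Big(\max\Big\{\frac{k^{3/2}}{\sqrt\alpha},\ \frac{k^2\beta^2}{\alpha^2}\Big\}\Big)=\widetilde\Omega\Big(\frac{k^{3/2}\sqrt{f^*}}{\beta\sqrt\alpha}\Big).
$$
Together with $m\ge k$ and $m=\Omega(fk/\alpha)$, this proves (a).

**Step 5: proof of (b).** For this part, widen the window at the outset so that also $\beta^3\ge\alpha L$. Suppose that $m\le ck^2/(\alpha\beta)$ for a small constant $c$. By (5), jamming is on, so $X=0$.

Apply Fact 2 with the same $a_i,b_i$ and with $\gamma_i=2\beta/\|a_i\|_2^2\le4\beta/t_i$. It gives $|y_i|\ge2\beta$ for all $i$. By (5) and (9),
$$
|x_v|\le4\beta\Big(\sum_{i:\,v\in Q_i}\frac1{t_i}+\frac dk\Big)=O\Big(\frac{\alpha\beta\mu}k\Big)=O(c).
$$
By (10), $\Lambda=O(c\alpha/\beta^3)=O(c/L)$. For small $c$, Claim A applies and yields $f+1\le0$, a contradiction. Hence $m=\Omega(k^2/(\alpha\beta))$ for the widened window, which proves (b). ∎

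## 8 Discussion of results and open directions

Our tight bounds concern systems that tolerate about $k/\beta$ missing results or more. We do not determine the complexity for $f=0$ in general. There, for $\beta\ge\alpha^{1/3}$, Theorems 1 and 2(b) leave a gap of at most $\widetilde O(\sqrt{\alpha/\beta})$. We conjecture that the upper bound is the right one. The tolerant case also remains open for $f>f^*$.

Our queries are sampled at random, whereas those of [14] are explicit. An explicit Ladder Selector of comparable size would make the whole system deterministic. Finally, we considered only consecutive levels. It would be interesting to know whether some other monotone feedback, with far fewer than $k^{1/3}$ levels, allows an almost linear number of queries.
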